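# A Second-Moment Proof of Corrected Rates for Nonparametric Spatio-Temporal Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Qiu estimated spatio-temporal variances and covariances by kernel averages of products of local linear residuals. Their convergence rates build on a uniform convergence theorem for the estimated mean. We give a short proof that needs no such theorem and handles the dependent errors with one covariance inequality. The published statement needs two repairs, as we show by counterexamples: its variance rate omits a first-order term, and its assumptions do not ensure that the estimators exist. We read the error assumptions conditionally on the sites and add a cone condition at boundary points. Unless the sites are independent over time, we also require the constant in one $O(1)$ condition to be small. We then prove an expansion that displays the missing term and has a remainder no larger than the published rate. The published covariance rate follows, and the published variance rate holds exactly when the missing term is within that rate.

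**KEYWORDS:** covariance estimation, design bias, local smoothing, spatio-temporal data, strong mixing

## 1 | INTRODUCTION

The covariance of spatio-temporal data is usually estimated after an unknown mean has been removed. Yang and Qiu¹ proposed fitting the mean by local linear smoothing and then averaging products of residuals with kernel weights. Their main result, Theorem 3, gives pointwise convergence rates under strong mixing in time and unrestricted dependence in space. The proof of that result is our subject.

Residual-based variance estimation has a long history; see Hall and Carroll,² Fan and Yao,³ and the discussion in Wang et al.⁴ For mixing data, a common approach is to bound the error of the fitted mean uniformly. This is typically done by truncation, a covering argument and an exponential inequality for dependent sums; see Liebscher⁵ and Hansen.⁶ Theorem 3 of Yang and Qiu inherits both the assumptions and the rate of a uniform bound, their Theorem 2. Recently, Matsuoka and Torrent⁷ used uniform bounds to study residual-based estimation in a time-varying autoregression. Hu and Dette⁸ obtained uniform covariance rates for spatial functional data under sub-Gaussian conditions. We know of no second proof of the theorem of Yang and Qiu. Their supplementary file was not available to us, so our comparison rests on the statements in their article.

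In this paper, we avoid uniform convergence. The covariance estimator is an average with nonnegative weights that depend only on the design. It therefore suffices to bound the mean squared error of each fitted value separately, given the design. No truncation, blocking or exponential inequality for dependent variables is needed. The argument also weakens the moment and mixing assumptions, and replaces the term $\log n/(nh_1^2)^{1/2}$ in the rate by $(nh_1)^{-1/2}$.

The theorem cannot be proved exactly as printed, because in that form it is false. We prove a corrected version, with one explicit extra term and two conditions ensuring that the estimators exist. Section 2 gives the setting and Section 3 states the results. Section 4 shows that none of the three changes can simply be dropped. Section 5 concludes, and the proofs are in the Appendix.

## 2 | SPATIO-TEMPORAL MODEL AND ITS ESTIMATORS

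### 2.1 | The model and the estimators

At time $t_i=i/n$, $1\le i\le n$, observations are made at sites $s_{i1},\dots,s_{im_i}\in\Omega\subset\mathbb R^2$. We write $a=(i,j)$, $b=(k,l)$ and $x_a=(t_i,s_{ij})$. Let $S$ be the collection of all sites, and let $E_S$ denote expectation given $S$. The model is

$$y_a=\lambda(x_a)+\varepsilon_a,\qquad E_S\varepsilon_a=0,\quad E_S\varepsilon_a^2=\sigma^2(x_a),\quad E_S\varepsilon_a\varepsilon_b=V(x_a,x_b)\ \ (a\ne b).\tag{1}$$

For a point $x_0=(\tau,u)$, put $z_b=((t_k-\tau)/h_1,\,(s_{kl}-u)/h_2)\in\mathbb R^3$ and $U_b=(1,z_b^T)^T$. For $z=(z',z'')\in\mathbb R\times\mathbb R^2$, put $K(z)=K_1(z')K_2(|z''|)$. With $e_1=(1,0,0,0)^T$, the local linear estimator is

$$\widehat\lambda(x_0)=\sum_bL_by_b,\qquad L_b=e_1^TG^{-1}U_bK(z_b),\qquad G=\sum_bK(z_b)U_bU_b^T.\tag{2}$$

Let $\widehat\varepsilon_a=y_a-\widehat\lambda(x_a)$. For distinct points $x=(t,s)$ and $x'=(t',s')$, the variance and covariance estimators are

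$$\widehat\sigma^2(x)=\frac{\sum_aw_1(a)\widehat\varepsilon_a^{\,2}}{\sum_aw_1(a)},\qquad \widehat V(x,x')=\frac{\sum_{a,b}w_2(a,b)\widehat\varepsilon_a\widehat\varepsilon_b}{\sum_{a,b}w_2(a,b)}.\tag{3}$$

Here $w_1(a)=K_1((t_i-t)/h_3)K_2(|s_{ij}-s|/h_4)$, the weight $w_1'$ is defined in the same way at $x'$, and

$$w_2(a,b)=w_1(a)w_1'(b)\,\mathrm I(a\neq b,\ k-i\in D),\qquad D=\{d\in\mathbb Z:\ \big||d|-n|t-t'|\big|<1\}.$$

Throughout, $s,s'\in\Omega$ are fixed. The times $t,t'\in[0,1]$ may depend on $n$, with $n|t-t'|=O(1)$. Thus $D$ is nonempty and uniformly bounded.

Theorem 3 of Yang and Qiu¹ asserts that both estimators in (3) have error $O_p(R_n)$, where

$$R_n=h_1^2+h_2^2+\frac{\log n}{(nh_1^2)^{1/2}}+h_3^2+h_4^2+(nh_3)^{-1/2}.$$

### 2.2 | Assumptions

**(A1)** The set $\Omega$ is compact, and $m_i/m$ is bounded above and away from zero. At each time, the sites are independent with a twice continuously differentiable density $f$ that is bounded away from zero on $\Omega$. Sites at different times may be arbitrarily dependent.

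**(A2)** For some $\delta>4$, we have $E_S|\varepsilon_a|^\delta\le C$. Given $S$, the strong mixing coefficient between the errors up to time $t_i$ and those from time $t_{i+k}$ onward is at most a nonrandom $\alpha(k)$, for all $i$ and $n$. Also, $\sum_k\alpha(k)^{1-4/\delta}<\infty$.

**(A3)** The functions $\lambda$, $\sigma^2$ and $V$ are twice continuously differentiable. The kernels $K_1,K_2$ are symmetric Lipschitz densities with compact support.

**(A4)** All bandwidths tend to zero, while $nh_1$, $nh_3$ and $mh_4^2$ tend to infinity. Also, $1/h_2=O(n)$ and $\log n/(mh_2^2)=O(1)$.

As usual, a smooth function on a closed set means the restriction of a smooth function on a neighborhood. Yang and Qiu take the sites to be independent of the errors, and we read their conditions on the errors as holding given $S$. This reading also lets the variance depend on location, as their model intends.

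So read, the assumptions of their Theorem 3 imply (A1)–(A4). They require more, namely $\delta>5$, exponential mixing, $\log^2n=o(nh_1^2)$, $h_1=O(h_2)$ and $\log n=O(mh_4^2)$.

We call the sites *redrawn* if the sets of sites at different times are mutually independent, and *fixed* if they are the same at all times. The two added conditions are as follows.

**(E1)** Every point of $\Omega$ in some neighborhood of $s$ and $s'$ is the vertex of a circular sector contained in $\Omega$, of fixed angle and radius.

**(E2)** Either the sites are redrawn, or $\log n/(mh_2^2)\le c_0$ for large $n$. Here $c_0>0$ is a sufficiently small constant depending only on $f$, the kernels, the angle in (E1) and the bounds on $m_i/m$.

Condition (E1) is automatic at interior points, and it holds at all points of a convex region. Condition (E2) holds whenever $\log n=o(mh_2^2)$.

## 3 | STATISTICAL PROPERTIES

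The weights in (3) need not be centered at the target. Their offsets are the observable vectors

$$B_1=\frac{\sum_aw_1(a)(x_a-x)}{\sum_aw_1(a)}\in\mathbb R^3,\qquad B_2=\frac{\sum_{a,b}w_2(a,b)\,(x_a-x,\ x_b-x')}{\sum_{a,b}w_2(a,b)}\in\mathbb R^6.$$

Define

$$r_n=h_1^2+h_2^2+(nh_1)^{-1/2}+h_3^2+h_4^2+(nh_3)^{-1/2},$$

so that $r_n\le R_n$ for large $n$.

**Theorem 1.** *Assume (A1)–(A4), (E1) and (E2). Then the estimators in (3) exist with probability tending to one, and*

*(i)* $\ \widehat\sigma^2(x)-\sigma^2(x)=\nabla\sigma^2(x)^TB_1+O_p(r_n)$;

*(ii)* $\ \widehat V(x,x')-V(x,x')=\nabla V(x,x')^TB_2+O_p(r_n)$.

Both offsets are $O(h_3+h_4)$ because the kernels have compact support, so both estimators are consistent. The next result, which is not needed for Theorem 1, gives better bounds in the interior.

**Theorem 2.** *Assume (A1), (A3) and (A4). Suppose that $s,s'$ are interior points of $\Omega$, that $t$ stays in a compact subset of $(0,1)$, and that $m_i=m$ for all $i$. Then*

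$$|B_1|+|B_2|=O_p\big(h_4^2+(nh_3)^{-1/2}+\gamma_n\big),$$

*where $\gamma_n=0$ for redrawn sites, $\gamma_n=m^{-1/2}$ for fixed sites, and $\gamma_n=(h_3+h_4)(mh_4^2)^{-1/2}$ in general.*

**Corollary (the published rates).** *Under the conditions of Theorem 1,*

*(i) $\widehat\sigma^2(x)-\sigma^2(x)=O_p(R_n)$ if and only if $\nabla\sigma^2(x)^TB_1=O_p(R_n)$, which is the case in the setting of Theorem 2 whenever $\gamma_n=O(R_n)$;*

*(ii) $\widehat V(x,x')-V(x,x')=O_p(r_n)$, and hence this error is $O_p(R_n)$.*

In particular, for redrawn sites in the setting of Theorem 2, (E1) and (E2) are automatic and the published theorem holds with no further condition.

**Remark:** A single continuous $V$ in rescaled time is very restrictive. The proof of the Corollary shows that mixing forces it to vanish on the support of the design. The proof of Theorem 1 does not use this degeneracy: it needs $E_S\varepsilon_a\varepsilon_b=V(x_a,x_b)$ only for pairs with $w_2(a,b)>0$. Suppose instead that the covariance at lag $|k-i|=d$ is a twice continuously differentiable function $V_d(x_a,x_b)$, such as $\phi^d\rho(s_{ij},s_{kl})$ with $\rho$ smooth. If $n|t-t'|$ equals a fixed integer $d$, then $D=\{d,-d\}$, and Theorem 1(ii) holds with $V_d$ in place of $V$.

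## 4 | COUNTEREXAMPLES TO THE PUBLISHED STATEMENT

Unless stated otherwise, let $\Omega=[0,1]^2$, $f=1$, $s=(1/2,1/2)$ and $\lambda=0$, and use Epanechnikov kernels. Let $\varepsilon_a=\sigma(x_a)\xi_a$, where the $\xi_a$ are independent symmetric random signs, independent of $S$. Take all bandwidths equal to $h=n^{-1/6}$, and $m_i=m=\lceil n^{1/2}\rceil$. The published assumptions then hold, as do (E1) and (E2), and $R_n\asymp n^{-1/3}\log n$.

### 4.1 | The first-order term

In each case below, Theorem 1(i) shows that the error of $\widehat\sigma^2(x)$ is not $O_p(R_n)$. The underlying boundary and design biases of local averages are well known; see Fan⁹ and Hastie and Loader.¹⁰

**Case 1 (a boundary point).** Take fixed sites, $\sigma^2(\tau,u)=1+\tau$ and $t=0$. Then

$$\nabla\sigma^2(x)^TB_1=\frac{\sum_it_iK_1(t_i/h)}{\sum_iK_1(t_i/h)}\sim\frac38\,n^{-1/6}.$$

**Case 2 (unequal numbers of sites).** Take redrawn sites, the same $\sigma^2$, and $t=1/2$. Let $m_i=m$ for $t_i\le1/2$ and $m_i=2m$ otherwise. The sum $\sum_jK_2(|s_{ij}-s|/h)$ has mean proportional to $m_i$, and its relative standard deviation tends to zero uniformly in $i$. Since $\int_0^1vK_1(v)\,dv=3/16$,

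$$\nabla\sigma^2(x)^TB_1=h\Big\{\frac{3/16}{3/2}+o_p(1)\Big\}=\Big\{\frac18+o_p(1)\Big\}n^{-1/6}.$$

**Case 3 (fixed sites).** Take fixed sites $s_1,\dots,s_m$, $t=1/2$ and $\sigma^2(\tau,u)=1+u^{(1)}$, where $u^{(1)}$ is the first coordinate of $u$. With $v_j=(s_j-s)/h$,

$$\nabla\sigma^2(x)^TB_1=h\,\frac{\sum_jv_j^{(1)}K_2(|v_j|)}{\sum_jK_2(|v_j|)}.$$

The numerator is a sum of independent, bounded, centered variables, with variance a positive multiple of $mh^2\to\infty$. The denominator divided by $mh^2$ converges in probability to a positive constant. Hence $m^{1/2}\nabla\sigma^2(x)^TB_1$ has a nondegenerate normal limit, and the error has order $n^{-1/4}$.

Case 3 uses the conditional reading of Section 2.2. In Cases 1 and 2, the observed errors are literally independent of the sites, so no question of interpretation arises.

### 4.2 | Existence of the estimators

Here we take $\sigma^2=1$. Adjoin an isolated point to the square and let $s$ be that point. The published assumptions still hold, but $\widehat\sigma^2(x)$ is $0/0$ for large $n$. So (E1) cannot be dropped.

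For (E2), return to the square with fixed sites, and change $h_4$ to $n^{-1/12}$ and $m$ to $\lceil n^{1/3}(\log n)/20\rceil$. Then $\log n/(mh_2^2)\to20$, and the published assumptions hold. We use the familiar count of isolated vertices in a random geometric graph; see Penrose.¹¹ Let $J$ be the number of sites within $h_4/2$ of $s$ that have no other site within $h_2$. Then

$$EJ=m(\pi h_4^2/4)(1-\pi h_2^2)^{m-1}\asymp n^{1/6-\pi/20}\log n\to\infty.$$

Pairs of sites more than $2h_2$ apart contribute at most $\{1+o(1)\}(EJ)^2$ to $EJ^2$, because $1-2\pi h_2^2\le(1-\pi h_2^2)^2$. The other pairs contribute $O(EJ)$, because a disc of radius $2h_2$ contains a bounded number of isolated sites. Chebyshev's inequality gives $P(J>0)\to1$.

An isolated site counted by $J$ has positive weight in $\widehat\sigma^2(x)$, yet the matrix $G$ at that site is singular. A generalized inverse is not a general remedy. If $K_2$ is the bimodal kernel in equation (8) of Yang and Qiu,¹ which their theorem allows, then $K_2(0)=0$ and $G$ is the zero matrix.

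## 5 | CONCLUDING REMARKS

We have derived pointwise expansions for the estimators of Yang and Qiu from conditional second moments of the errors and elementary counts of the sites. Under (E1) and (E2), these give the published covariance rate and determine exactly when the published variance rate holds. The pointwise rate for the mean in their Theorem 1 follows under the same conditions from Lemma 1 below. Their uniform Theorem 2 is neither used nor reproved. We do not claim that (E1) and (E2) are the weakest possible repairs.

## APPENDIX: PROOFS

Throughout, $n$ is large, and $c,C$ are positive nonrandom constants that do not depend on $n$ or on the points and indices considered. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|_{S,p}$ for that norm given $S$.

The only result on mixing that we use is Davydov's inequality (Hall and Heyde,¹² Corollary A.2). If $X$ and $Y$ are measurable with respect to two $\sigma$-algebras with strong mixing coefficient $\alpha$, and $p>2$, then

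$$|\mathrm{Cov}(X,Y)|\le8\alpha^{1-2/p}\|X\|_p\|Y\|_p.$$

Suppose that each $Z_i$ is a function of $S$ and of the errors at most $d_0$ time steps from $t_i$, with $d_0$ fixed. Bound $\mathrm{Cov}_S(Z_i,Z_k)$ by Davydov's inequality with $p=\delta/2$ when $|i-k|>2d_0$, and by Cauchy–Schwarz otherwise. Then $2uv\le u^2+v^2$ and (A2) give

$$\mathrm{Var}_S\Big(\sum_iZ_i\Big)\le C\sum_i\|Z_i\|_{S,\delta/2}^2.\tag{4}$$

### A.1 | The fitted mean

Put $\rho_n=h_1^2+h_2^2+(nh_1)^{-1/2}$.

**Lemma 1.** *Under the conditions of Theorem 1, there is an event $\mathcal E$, determined by $S$, with $P(\mathcal E)\to1$ and the following property. On $\mathcal E$, for every $x_0=(\tau,u)$ with $\tau\in[0,1]$ and $u\in\Omega$ in the neighborhood specified in (E1), the matrix $G$ is invertible and*

$$\|\widehat\lambda(x_0)-\lambda(x_0)\|_{S,2}\le C\rho_n.$$

**Proof.** We bound $G$ from below and deduce bounds on the weights $L_b$. The latter step is standard; see Tsybakov,¹³ Section 1.6.

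*A ball on which the kernel is positive.* Choose $q_1,q_2>0$ with $K_1(\pm q_1)>0$ and $K_2(q_2)>0$. Work in the rescaled coordinates $z$ centered at $x_0$. Let $z_*=(\pm q_1,q_2e)$, where $e$ is the unit vector along the axis of the sector at $u$, and the sign is $+$ exactly when $\tau\le1/2$. For a small constant $\eta>0$, independent of $x_0$ and $n$, the ball of radius $5\eta$ about $z_*$ lies in the rescaled set $[0,1]\times\Omega$, and $K\ge c$ on it.

*Counting sites.* Fix a partition of the original space $\mathbb R^3$ into boxes $I\times Q$ with sides $\eta h_1,\eta h_2,\eta h_2$. Let $N_{iQ}$ be the number of sites in the square $Q$ at time $t_i$. It is binomial, with mean at most $Cmh_2^2$, and at least $cmh_2^2$ if $Q\subset\Omega$. Put $\nu=nh_1mh_2^2$, and let $\mathcal E$ be the event that

- (a) $N_{iQ}\le C'mh_2^2$ for all $i$ and $Q$, and
- (b) every box contained in $[0,1]\times\Omega$ holds at least $c'\nu$ observation points.

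A sum $N$ of independent Bernoulli variables satisfies $Ee^{\theta N}\le\exp\{(e^\theta-1)EN\}$. Taking $\theta=\pm1$ gives

$$P(N\ge y)\le e^{2EN-y},\qquad P(N\le EN/2)\le e^{-EN/8}.$$

Only $O(n^3)$ pairs $(i,Q)$ and $O(n^3)$ boxes are relevant. Since $\log n=O(mh_2^2)$, the first bound shows that (a) holds with probability tending to one if $C'$ is large.

For (b), take $c'$ small. If the sites are redrawn, apply the second bound to the count in each box. The failure probability is $O(n^3e^{-c\nu})$, which tends to zero because $\nu/\log n\to\infty$. Otherwise, apply it to each $N_{iQ}$ with $Q\subset\Omega$, and sum the counts over the at least $cnh_1$ times in $I$. The failure probability is then $O(n^{3-c/c_0})$, which tends to zero for small $c_0$. Thus $P(\mathcal E)\to1$.

*The matrix $G$.* Let $\beta=(\beta_0,\beta_1^T)^T\in\mathbb R^4$ and $p(z)=\beta_0+\beta_1^Tz$. Changing the sign of $\beta$ if necessary, assume $p(z_*)\ge0$. Move a distance $3\eta$ from $z_*$ in the direction of $\beta_1$ (in any direction if $\beta_1=0$), and take the box containing the point reached. Its rescaled diameter is less than $2\eta$. It therefore lies in the ball above, and on it

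$$p(z)\ge p(z_*)+\eta|\beta_1|\ge c|\beta|,$$

where we used $|\beta_0|\le p(z_*)+|z_*||\beta_1|$. By (b),

$$\beta^TG\beta=\sum_bK(z_b)p(z_b)^2\ge c\nu|\beta|^2.$$

*Bias and variance.* It follows from (2) that $|L_b|\le C/\nu$. The nonzero weights occur at no more than $Cnh_1$ times, and by (a) there are at most $Cmh_2^2$ of them at each time. Hence

$$\sum_l|L_{(k,l)}|\le \frac{C}{nh_1}\ \text{ for each }k,\qquad \sum_b|L_b|\le C.$$

Also $\sum_bL_bU_b=e_1$, so the weights reproduce affine functions. Taylor's theorem gives $|\sum_bL_b\lambda(x_b)-\lambda(x_0)|\le C(h_1^2+h_2^2)$. Finally, (4) with $Z_k=\sum_lL_{(k,l)}\varepsilon_{(k,l)}$ gives $\mathrm{Var}_S\,\widehat\lambda(x_0)\le C/(nh_1)$. ∎

### A.2 | The averaging weights

Put $\mu=mh_4^2$. To treat both estimators together, set

$$w_{ab}=\mu^{-1}w_1(a)\,\mathrm I(a=b)\ \text{ in case (i)},\qquad w_{ab}=\mu^{-2}w_2(a,b)\ \text{ in case (ii)}.$$

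Let $T_i=\sum_j\sum_bw_{(i,j),b}$ and $T=\sum_iT_i$. Each estimator then equals $T^{-1}\sum_{a,b}w_{ab}\widehat\varepsilon_a\widehat\varepsilon_b$.

**Lemma 2.** *Under (A1), (A3), (A4) and (E1), we have $P(T\ge cnh_3)\to1$ and $E\sum_iT_i^2\le Cnh_3$.*

**Proof.** Let $\psi,\psi'$ be functions bounded by $C$ in absolute value and supported in discs of radius $Ch_4$. Define

$$M_i=\frac1\mu\sum_j\psi(s_{ij}),\qquad M_k'=\frac1\mu\sum_l\psi'(s_{kl}),\qquad M_{ik}=M_iM_k'-\frac{\mathrm I(i=k)}{\mu^2}\sum_j(\psi\psi')(s_{ij}).$$

We have $|EM_i|\le C$. By independence within a time, the fourth central moment of $\mu M_i$ is at most $C(\mu+\mu^2)$. The same bounds hold with $\psi'$ or $\psi\psi'$ in place of $\psi$. Whatever the dependence between times, Hölder's inequality now gives

$$\|M_i-EM_i\|_4\le C\mu^{-1/2},\qquad\|M_{ik}-EM_i\,EM_k'\|_2\le C\mu^{-1/2}.\tag{5}$$

Take $\psi(u)=K_2(|u-s|/h_4)$ and $\psi'(u)=K_2(|u-s'|/h_4)$. Integration over the sectors in (E1) gives $EM_i\ge c$ and $EM_k'\ge c$. With $\kappa_i=K_1((t_i-t)/h_3)$ and $\kappa_k'=K_1((t_k-t')/h_3)$,

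$$T=\sum_i\kappa_iM_i\ \text{ in case (i)},\qquad T=\sum_{d\in D}\sum_i\kappa_i\kappa'_{i+d}M_{i,i+d}\ \text{ in case (ii)},\tag{6}$$

where $i$ and $i+d$ range over $\{1,\dots,n\}$.

The coefficients in (6) are nonnegative and bounded, and at most $Cnh_3$ are nonzero. At least $cnh_3$ of them exceed $c$: take $(t_i-t)/h_3$ near $q_1$ or $-q_1$, and note that $\kappa'_{i+d}=\kappa_i+O(1/(nh_3))$. By (5), $E\sum_iT_i^2\le Cnh_3$. Also by (5), $T$ is within $Cnh_3\mu^{-1/2}=o(nh_3)$ in $L^2$ of a nonrandom number that is at least $cnh_3$. Chebyshev's inequality completes the proof. ∎

### A.3 | Proof of Theorem 1

Work on the event $\mathcal E\cap\{T\ge cnh_3\}$. It is determined by $S$, its probability tends to one, and the estimator exists on it. Let $g$ denote the target, $\sigma^2(x)$ or $V(x,x')$. The estimation error is $\Delta_1+\Delta_2+\Delta_3$, where

$$\Delta_1=\sum_{a,b}\frac{w_{ab}}T(\widehat\varepsilon_a\widehat\varepsilon_b-\varepsilon_a\varepsilon_b),\quad
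\Delta_2=\sum_{a,b}\frac{w_{ab}}T(\varepsilon_a\varepsilon_b-E_S\varepsilon_a\varepsilon_b),\quad
\Delta_3=\sum_{a,b}\frac{w_{ab}}T(E_S\varepsilon_a\varepsilon_b-g).$$

Put $\zeta_a=\widehat\lambda(x_a)-\lambda(x_a)$, so that $\widehat\varepsilon_a=\varepsilon_a-\zeta_a$. Given $S$, the observation points are nonrandom, and Lemma 1 applies at $x_a$ and $x_b$ whenever $w_{ab}>0$. By Cauchy–Schwarz,

$$E_S|\widehat\varepsilon_a\widehat\varepsilon_b-\varepsilon_a\varepsilon_b|=E_S|\zeta_a\zeta_b-\zeta_a\varepsilon_b-\varepsilon_a\zeta_b|\le C\rho_n.$$

The weights $w_{ab}/T$ are nonnegative, sum to one and are determined by $S$. Hence $E_S|\Delta_1|\le C\rho_n$.

Next, $Z_i=\sum_j\sum_bw_{(i,j),b}\,\varepsilon_{(i,j)}\varepsilon_b$ involves only errors within $\max D=O(1)$ time steps of $t_i$, and $\|Z_i\|_{S,\delta/2}\le CT_i$. By (4) and Lemma 2,

$$E_S\Delta_2^2\le CT^{-2}\sum_iT_i^2=O_p\{(nh_3)^{-1}\}.$$

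Markov's inequality, applied given $S$, yields $\Delta_1+\Delta_2=O_p(\rho_n+(nh_3)^{-1/2})$.

Finally, $|x_a-x|+|x_b-x'|\le C(h_3+h_4)$ whenever $w_{ab}>0$, where we read $x'=x$ in case (i). By (1) and Taylor's theorem, $\Delta_3$ equals $\nabla\sigma^2(x)^TB_1$ in case (i) and $\nabla V(x,x')^TB_2$ in case (ii), up to $O(h_3^2+h_4^2)$. ∎

### A.4 | Proof of Theorem 2

Condition (E1) holds at interior points, so Lemma 2 applies.

A spatial coordinate of $B_1$ or $B_2$ equals $h_4T^*/T$. Here $T^*$ is the sum (6) with $\psi(u)$ multiplied by a coordinate of $(u-s)/h_4$, or with $\psi'$ modified in the same way. The modified function is odd about its center and $f$ is Lipschitz, so the corresponding mean $EM_i$ or $EM_k'$ is $O(h_4)$.

The first time coordinate equals $h_3T^*/T$, where $T^*$ is now the sum (6) with $\kappa_i$ multiplied by $v_i=(t_i-t)/h_3$. The second time coordinate of $B_2$ differs from the first by $O(1/n)$. The functions $vK_1(v)$ and $vK_1(v)^2$ are odd, Lipschitz and compactly supported. Comparing Riemann sums with integrals gives

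$$\sum_iv_i\kappa_i=O(1),\qquad\sum_iv_i\kappa_i\kappa'_{i+d}=O(1)\quad(d\in D).\tag{7}$$

Let $\overline T^*$ be obtained from $T^*$ by replacing $M_i$ with $EM_i$ and $M_{ik}$ with $EM_i\,EM_k'$. These means do not depend on $i$ or $k$, because $m_i=m$. Thus $\overline T^*$ is $O(nh_3h_4)$ for a spatial coordinate and $O(1)$ for a time coordinate. It contributes $O_p(h_4^2+1/n)$ to the offset.

By (5), $\|T^*-\overline T^*\|_2\le Cnh_3\mu^{-1/2}$. This difference contributes $O_p(h_4\mu^{-1/2})=O_p(m^{-1/2})$ to a spatial coordinate and $O_p(h_3\mu^{-1/2})$ to a time coordinate. The general bound follows.

For fixed sites, $M_i$ and $M_{i,i+d}$ do not depend on $i$. By (7), the time coordinates are then $O_p(1/n)$, which leaves $\gamma_n=m^{-1/2}$.

For redrawn sites, $EM_{i,i+d}=\{1-\mathrm I(d=0)/m\}EM_i\,EM'_{i+d}$, so $ET^*$ satisfies the same bounds as $\overline T^*$. Terms of $T^*$ whose indices $i$ differ by more than $2\max D$ are independent, so $\mathrm{Var}\,T^*\le Cnh_3$. Hence $T^*-ET^*$ contributes $O_p\{(nh_3)^{-1/2}\}$, and we may take $\gamma_n=0$. ∎

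### A.5 | Proof of the Corollary

Part (i) follows from Theorems 1 and 2, since $r_n\le R_n$.

For part (ii), let $\Omega_0$ be the support of the site distribution. It contains all sites almost surely, and it contains $s$ and $s'$ by (E1). Fix $\tau\ne\tau'$ in $[0,1]$ and $u,u'\in\Omega_0$. Since $m\to\infty$, with probability tending to one there are observation points $x_a$ and $x_b$ within any prescribed small distance of $(\tau,u)$ and $(\tau',u')$. Their time indices differ by at least $n|\tau-\tau'|/2$, so Davydov's inequality gives $V(x_a,x_b)\to0$.

By continuity, $V$ vanishes on $([0,1]\times\Omega_0)^2$. Thus $\Delta_3=0$ in Section A.3, and the error is $\Delta_1+\Delta_2=O_p(r_n)$. ∎

## References

1. Yang K, Qiu P. Nonparametric estimation of the spatio-temporal covariance structure. *Statist Med*. 2019. doi:10.1002/sim.8315.
2. Hall P, Carroll RJ. Variance function estimation in regression: the effect of estimating the mean. *J R Stat Soc Ser B*. 1989;51:3–14.
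3. Fan J, Yao Q. Efficient estimation of conditional variance functions in stochastic regression. *Biometrika*. 1998;85:645–660.
4. Wang L, Brown LD, Cai TT, Levine M. Effect of mean on variance function estimation in nonparametric regression. *Ann Stat*. 2008;36:646–664.
5. Liebscher E. Strong convergence of sums of α-mixing random variables with applications to density estimation. *Stoch Process Their Appl*. 1996;65:69–80.
6. Hansen BE. Uniform convergence rates for kernel estimation with dependent data. *Econom Theory*. 2008;24:726–748.
7. Matsuoka DH, Torrent HS. Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681.
8. Hu Q, Dette H. Covariance estimation in spatial functional data: from sparse to dense sampling. arXiv:2612.41558.
9. Fan J. Design-adaptive nonparametric regression. *J Am Stat Assoc*. 1992;87:998–1004.
10. Hastie T, Loader C. Local regression: automatic kernel carpentry. *Stat Sci*. 1993;8:120–129.
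11. Penrose M. *Random Geometric Graphs*. Oxford: Oxford University Press; 2003.
12. Hall P, Heyde CC. *Martingale Limit Theory and Its Application*. New York: Academic Press; 1980.
13. Tsybakov AB. *Introduction to Nonparametric Estimation*. New York: Springer; 2009.
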